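# Dvoretzky–Kiefer–Wolfowitz–Massart inequalities for stick-breaking priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet process, the Poisson–Dirichlet process, the normalized inverse Gaussian process and the normalized generalized gamma process all have Brownian bridge fluctuations as the concentration parameter $a$ tends to infinity. We ask whether the tail of this limit is an upper bound for every finite $a$, as it is for the empirical process by Massart's inequality. The answer is yes for the Dirichlet process and no for the normalized inverse Gaussian process. For the Poisson–Dirichlet process it is yes if and only if the discount is at most $(7-3\sqrt5)/2$. For the normalized generalized gamma process it is yes if and only if the index is at most $2/7$. Above these thresholds no constant factor restores the inequality. The main tool is a tail bound for all Gibbs-type priors with index in $(0,1/2]$. For the processes above with index at most $1/2$, it shows that the exact large deviation rate of the one-sided Kolmogorov distance gives a bound for every $a$, with no loss in the prefactor.

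## 1. Introduction

The Dirichlet process of Ferguson (1973) is a random discrete distribution $P$ centred at a base measure $H$. Its stick-breaking construction (Sethuraman, 1994) extends to many other priors. These include the two-parameter Poisson–Dirichlet process (Pitman and Yor, 1997) and the normalized inverse Gaussian and generalized gamma processes (Lijoi et al., 2005, 2007; Favaro et al., 2016). Each has a parameter $a$ that controls how close $P$ is to $H$.

Hu and Zhang (2020) proved that all these priors obey the same functional central limit theorem. If $w_i$ are the weights of $P$, then
$$Q_{H,a}=\frac{P-H}{\sqrt{\mathbb E\sum_i w_i^2}}$$
converges to a Brownian bridge as $a\to\infty$. On the real line this gives
$$\mathbb P\Big(\sup_u Q_{H,a}((-\infty,u])>\lambda\Big)\longrightarrow e^{-2\lambda^2}.\tag{1.1}$$

The empirical process has the same limit, and there the limit is also an upper bound at every sample size. Dvoretzky, Kiefer and Wolfowitz (1956) proved this up to a constant factor. Massart (1990) obtained the sharp constant, and Reeve (2024) removed the remaining restriction on $\lambda$. It is natural to ask **for which stick-breaking priors (1.1) holds as an inequality**. Such an inequality tells how large $a$ must be for the prior to give a band around $H$ a prescribed probability.

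Earlier work does not answer this question. Large deviation principles are known for the Dirichlet process (Lynch and Sethuraman, 1987) and the Poisson–Dirichlet process (Feng, 2007), but they are asymptotic. The finite-$a$ bounds of Marchal and Arbel (2017), Belomestny et al. (2023) and Perrault (2025) concern one linear functional of a Dirichlet process. Uniform bounds are available from strong approximation of the Dirichlet posterior (Ray and van der Vaart, 2021) and for weighted samples (Pournaderi, 2026), but their constants are not sharp.

We show that the answer depends on the prior, although the limit does not.

1. (Dirichlet process.) The left side of (1.1) is at most $e^{-2\lambda^2}$ for all $a$ and $\lambda$.
2. (Poisson–Dirichlet process with discount $b$.) Massart's inequality holds for all $a$, with $a/(1-b)$ in place of the sample size, if and only if $b\le(7-3\sqrt5)/2=0.1458\ldots$
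3. (Normalized generalized gamma process with index $\sigma$.) It holds for all $a$, with $a\sigma/(1-\sigma)$ in place of the sample size, if and only if $\sigma\le2/7$. In particular it fails for the normalized inverse Gaussian process.

The plan of combining a reverse martingale with a saddle point argument comes from Reeve (2024). Here the martingale is built from stable densities, which in general have no closed form. We control them through a concavity property of their ratio to the saddlepoint approximation. The thresholds come from inequalities for Rényi divergences that refine one of Gilardoni (2010).

Section 2 fixes the notation and Section 3 states three auxiliary results. Section 4 contains the main theorems, and Section 5 lists what remains open. The proofs are in the appendix.

## 2. Preliminary notations

### 2.1 Definitions

Let $H$ be a nonatomic probability measure on $\mathbb R$ and let $a>0$. We consider
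$$P=\sum_{i\ge1}w_i\delta_{\theta_i},\qquad w_i=v_i\prod_{j<i}(1-v_j),$$
where the $\theta_i$ are iid with law $H$ and independent of the $v_i$.

**Definition 2.1.** For $0<b<1$, we write $P\sim\mathrm{PDP}(a,b,H)$ if the $v_i$ are independent with laws $\mathrm{Beta}(1-b,a+ib)$. Setting $b=0$ gives the Dirichlet process $\mathrm{DP}(a,H)$.

For $0<\sigma<1$, let $(S_t)$ be a stable subordinator under a probability $\mathbb P_0$, with $\mathbb E_0e^{-rS_t}=e^{-tr^\sigma}$. Write $g_t$ for the density of $S_t$.

**Definition 2.2** (Pitman, 2003). Let $h\ge0$ satisfy $\mathbb E_0h(S_1)=1$. We write $P\sim\mathrm{PK}(\sigma,h,H)$ if the weights of $P$ are the jumps of $(S_t/S_1)_{0\le t\le1}$, in size-biased order, under $d\mathbb P=h(S_1)\,d\mathbb P_0$.

These are the Gibbs-type priors of positive index $\sigma$ (Gnedin and Pitman, 2006). They include
$$\begin{aligned}
\mathrm{PDP}(a,b,H):&\quad \sigma=b,\quad h(s)=\frac{\Gamma(1+a)}{\Gamma(1+a/\sigma)}\,s^{-a},\\
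\mathrm{NGGP}(\sigma,a,H):&\quad h(s)=\exp(a-a^{1/\sigma}s);
\end{aligned}\tag{2.1}$$
see Pitman and Yor (1997) and Pitman (2003). The normalized inverse Gaussian process $\text{N-IGP}(a,H)$ is $\mathrm{NGGP}(1/2,a,H)$. We assign the index $\sigma=0$ to the Dirichlet process.

### 2.2 Notations

Put
$$\Delta^+=\sup_u\,(P-H)((-\infty,u]),\qquad \Delta=\sup_u|(P-H)((-\infty,u])|.$$
By the quantile transformation we may assume that $H$ is uniform on $[0,1]$. Then $\Delta^+=\sup_t(F(t)-t)$, where $F(t)=P([0,t])$. Reflecting the atoms about $1/2$ shows that
$$\mathbb P(\Delta^+>x)\le\mathbb P(\Delta>x)\le2\,\mathbb P(\Delta^+>x).\tag{2.2}$$
For $\mathrm{PK}(\sigma,h,H)$ we may take $F(t)=S_t/S_1$, because the jump times of $S$ are iid uniform and independent of the jump sizes.

The role of the sample size is played by
$$n_a=\frac a{1-b}\quad\text{for PDP},\qquad n_a=\frac{a\sigma}{1-\sigma}\quad\text{for NGGP}.$$
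Indeed, $\mathbb E\sum w_i^2=(1-b)/(a+1)$ for PDP. For NGGP, the Mecke formula with $\psi(r)=a((1+r)^\sigma-1)$ gives
$$\mathbb E\sum w_i^2=-\int_0^\infty r\psi''(r)e^{-\psi(r)}dr=(1-\sigma)\int_0^\infty\big[1-(1+u/a)^{-1/\sigma}\big]e^{-u}du.$$
So in both cases
$$1\big/\,\mathbb E\textstyle\sum w_i^2=n_a+O(1)\qquad(a\to\infty).\tag{2.3}$$
Proposition 3.4 of Hu and Zhang (2020) has $a$ in place of $n_a$ when $1/\sigma$ is an integer. This agrees with (2.3) only for $\sigma=1/2$, and we do not use it.

For $0<\sigma<1$, set
$$\alpha=\frac1{1-\sigma},\qquad\beta=\alpha(\alpha-1)=\frac{\sigma}{(1-\sigma)^2},\qquad G(t,y)=t^\alpha y^{1-\alpha}+(1-t)^\alpha(1-y)^{1-\alpha}.$$
For $0<x<1$, set
$$q(x)=\min_{0\le t<1-x}G(t,t+x),\qquad I_\sigma(x)=\frac{\log q(x)}{\alpha-1}.$$
The minimum is attained, since $G(t,t+x)\to\infty$ as $t\uparrow1-x$. Thus $I_\sigma(x)$ is the least Rényi divergence of order $\alpha$ between two Bernoulli laws whose means differ by $x$. Its counterpart at $\sigma=0$ is
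$$I_0(x)=\min_{0\le t<1-x}\Big\{t\log\frac t{t+x}+(1-t)\log\frac{1-t}{1-t-x}\Big\}.$$
Finally, put
$$J=I_\sigma\quad\text{for DP and PDP},\qquad J=e^{\sigma I_\sigma}-1=q^{1/\alpha}-1\quad\text{for NGGP}.$$

## 3. Auxiliary results

Kanter's (1975) formula states that
$$\mathbb P_0(S_t\le z)=\frac1\pi\int_0^\pi e^{-vA(\varphi)}d\varphi,\qquad v=c\,t^\alpha z^{1-\alpha},\quad c=(1-\sigma)\sigma^{\alpha-1},$$
where
$$A(\varphi)=\Big(\frac{\sin\sigma\varphi}{\sigma\sin\varphi}\Big)^{\alpha-1}\frac{\sin((1-\sigma)\varphi)}{(1-\sigma)\sin\varphi}$$
increases from $1$ to $\infty$ on $(0,\pi)$. Differentiating in $z$ gives
$$g_t(z)=\frac{\sqrt v\,e^{-v}}{z}R(v),\qquad R(v)=\frac{\alpha-1}\pi\sqrt v\int_0^\pi A\,e^{-v(A-1)}d\varphi.\tag{3.1}$$
Up to a constant, $R$ is the ratio of the stable density to its saddlepoint approximation.

**Proposition 3.1.** *If $0<\sigma\le1/2$, then $s\mapsto R(s^2)$ is nondecreasing and concave on $(0,\infty)$.*

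**Proposition 3.2.**

(i) *For every $0<\sigma<1$, as $x\downarrow0$,*
$$q(x)\le1+2\beta x^2+\tfrac29\beta(2-\beta)x^4+O(x^5).$$

(ii) *If $0<\sigma\le1/2$ and $0<x<1$, every minimizer of $G(t,t+x)$ is at most $1/2$, and*
$$q(x)\ge1+\frac{2\beta x^2}{1-(2-\beta)x^2/9}.\tag{3.2}$$

Expanding (3.2) and dropping the terms beyond $x^4$ gives the inequality of Gilardoni (2010). The further terms are needed for the Poisson–Dirichlet threshold.

**Proposition 3.3.** *Let $0<\sigma\le1/2$, $0<x<1$ and $\Lambda=cS_1^{1-\alpha}$. Then*
$$\mathbb P_0\Big(\sup_{0\le t\le1}\big(S_t/S_1-t\big)>x\ \Big|\ S_1\Big)\le(1-x)^{\alpha/2}\,e^{-\Lambda(q(x)-1)}.$$

## 4. Main results

### 4.1 Tail bounds with the exact exponent

**Theorem 4.1.** *Let $P\sim\mathrm{PK}(\sigma,h,H)$, with $0<\sigma\le1/2$ and arbitrary $h$. For $0<x<1$,*
$$\mathbb P(\Delta^+>x)\le\frac{(1-x)^{\alpha/2}}{\sqrt{q(x)}}\ \mathbb E_0\,h\big(e^{I_\sigma(x)}S_1\big).$$

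For the processes in (2.1) the expectation is explicit, and the resulting exponent cannot be improved at any $x$.

**Theorem 4.2.** *Let $P$ be one of $\mathrm{DP}(a,H)$, $\mathrm{PDP}(a,b,H)$ and $\mathrm{NGGP}(\sigma,a,H)$, and let $0<x<1$.*

(i) *If the index is at most $1/2$, then for every $a>0$,*
$$\mathbb P(\Delta^+>x)\le\sqrt{1-x}\ e^{-aJ(x)}.$$

(ii) *For every index, $\ \lim_{a\to\infty}a^{-1}\log\mathbb P(\Delta^+>x)=-J(x)$.*

For DP and PDP, part (ii) can also be deduced from the large deviation principles cited in Section 1. We include a direct proof.

**Example 4.3.** If $\sigma=1/2$, then $q(x)\ge1+4x^2$, with equality for $x\le1/2$. Hence, for all $a,x>0$,
$$\mathbb P(\Delta^+>x)\le\begin{cases}(1+4x^2)^{-a}&\text{for }\mathrm{PDP}(a,\tfrac12,H),\\[2pt] \exp\{-a(\sqrt{1+4x^2}-1)\}&\text{for N-IGP}(a,H).\end{cases}$$

### 4.2 Dvoretzky–Kiefer–Wolfowitz–Massart inequalities

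**Theorem 4.4.** *If $P\sim\mathrm{DP}(a,H)$, then for all $a,x>0$,*
$$\mathbb P(\Delta^+>x)\le e^{-2(a+1)x^2},\qquad\mathbb P(\Delta>x)\le2e^{-2(a+1)x^2}.$$

Since $\mathbb E\sum w_i^2=1/(a+1)$, this is (1.1) as an inequality.

**Remark 4.5.** If $H$ has atoms, the quantile transformation only restricts the supremum to a subset of $[0,1]$. Theorem 4.4 therefore applies to the Dirichlet posterior. After $n$ observations, the band of half-width $\sqrt{\log(2/\varepsilon)/(2(a+n+1))}$ around the posterior mean distribution function has posterior probability at least $1-\varepsilon$.

**Theorem 4.6.** *Let $P$ be $\mathrm{PDP}(a,b,H)$ or $\mathrm{NGGP}(\sigma,a,H)$, with $b$ or $\sigma$ fixed in $(0,1)$. The following are equivalent.*

(i) *The index satisfies*
$$b\le\frac{7-3\sqrt5}2\quad\text{for PDP},\qquad\sigma\le\frac27\quad\text{for NGGP}.$$

(ii) *For all $a,x>0$, we have $\mathbb P(\Delta^+>x)\le e^{-2n_ax^2}$.*

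(iii) *There is $a_0$ such that, for all $a\ge a_0$ and $\lambda>0$,*
$$\mathbb P\Big(\sup_uQ_{H,a}((-\infty,u])>\lambda\Big)\le e^{-2\lambda^2}.$$

(iv) *There are $C,a_0<\infty$ such that $\mathbb P(\Delta^+>x)\le Ce^{-2n_ax^2}$ for all $a\ge a_0$ and $x>0$.*

By (2.2), these conditions are also equivalent to $\mathbb P(\Delta>x)\le2e^{-2n_ax^2}$ for all $a,x>0$. The normalized inverse Gaussian process satisfies none of them.

**Remark 4.7.** Given $S_1$, Propositions 3.2 and 3.3 yield the Gaussian bound $e^{-2\beta\Lambda x^2}$ for every $\sigma\le1/2$, and the conditional law is the same in both families. The thresholds differ because the two families average over $S_1$ with different functions $h$.

## 5. Concluding remarks

Theorems 4.4 and 4.6 decide the question for the Dirichlet, Poisson–Dirichlet, normalized inverse Gaussian and normalized generalized gamma processes. Three points remain open.

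- We have not proved Theorem 4.2(i) for $\sigma>1/2$, where the concavity arguments used below no longer apply.
- We do not know whether statement (iii) of Theorem 4.6, which uses the exact variance in place of $1/n_a$, extends to all $a>0$.
- Our method does not cover the other two families of Hu and Zhang (2020), namely the generalized Dirichlet process and the priors with general iid stick-breaking weights.

## 6. Supplemental appendix

### 6.1 Proof of Proposition 3.1

Let $L=\log A$.

**Step 1: $L'''\ge L'L''$ on $(0,\pi)$.** Recall that $1/\varphi-\cot\varphi=\sum_{n\ge1}c_n\varphi^{2n-1}$ for $|\varphi|<\pi$, with all $c_n>0$. The definition of $A$ gives
$$L'(\varphi)=\alpha\sum_{n\ge1}c_ne_n\varphi^{2n-1},\qquad e_n=e_n(\sigma)=1-\sigma^{2n+1}-(1-\sigma)^{2n+1}>0.$$
For $n\ge2$, the coefficient of $\varphi^{2n-2}$ in $L''-\frac12L'^2$ is
$$\alpha e_n\Big[(2n-1)c_n-\frac12\sum_{i+j=n}c_ic_j\frac{\alpha e_ie_j}{e_n}\Big].\tag{6.1}$$
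At $\sigma=1/2$ we have $L'=\tan(\varphi/2)$. Then $L''-\frac12L'^2$ is constant, and the bracket vanishes.

We claim that $\alpha e_ie_j/e_n$ is nondecreasing in $\sigma\in(0,1/2]$. The factors $\alpha$ and $e_j$ are nondecreasing, so it remains to consider $e_i/e_n$ for $i<n$. With $z=1-2\sigma$, the derivative $e_n'(\sigma)$ is a positive constant times $\sum_{m\text{ odd}}\binom{2n}mz^m$. The ratio $\binom{2i}m/\binom{2n}m$ is nonincreasing in $m$. Hence $e_i'/e_n'$ is nonincreasing in $z$, that is, nondecreasing in $\sigma$. Since $e_i(0)=e_n(0)=0$, the ratio $e_i/e_n$ is nondecreasing too.

Thus (6.1) is nonnegative for $\sigma\le1/2$. So $L''-\frac12L'^2$ is nondecreasing, which proves Step 1.

**Step 2: concavity.** By Step 1, $L''e^{-L}$ is nondecreasing. Therefore so is its weighted average
$$\frac{L'(\varphi)^2}{2(e^{L(\varphi)}-1)}=\frac{\int_0^\varphi(L''e^{-L})\,e^LL'}{\int_0^\varphi e^LL'}.$$
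Substitute $z=\sqrt{A-1}$ in (3.1) and put $k(z)=z/L'(\varphi)$. We have just shown that $k$ is nonincreasing. So $k(z)=\nu((z,\infty])$ for a positive measure $\nu$ on $(0,\infty]$, and
$$R(s^2)=\frac{2(\alpha-1)}\pi\,s\int_0^\infty e^{-s^2z^2}k(z)\,dz=\frac{2(\alpha-1)}\pi\int\nu(dz)\int_0^{sz}e^{-u^2}du.$$
The inner integral is nondecreasing and concave in $s$. ∎

### 6.2 Proof of Proposition 3.2

Let $f(z)=((1+z)^\alpha-1-\alpha z)/\beta$. With $y=t+x$,
$$\frac{G(t,y)-1}\beta=y\,f\Big(-\frac xy\Big)+(1-y)\,f\Big(\frac x{1-y}\Big).\tag{6.2}$$
For $|z|<1$ the binomial series gives
$$f(z)=\frac{z^2}2\sum_{k\ge0}\mu_k(-z)^k,\qquad\mu_k=\frac{(2-\alpha)_k}{(3)_k},$$
where $(\cdot)_k$ is the rising factorial. In particular, $\mu_2-\mu_1^2=(2-\alpha)(1+\alpha)/36=(2-\beta)/36$.

(i) Take $y=\frac12+\mu_1x$. Then (6.2) equals
$$\frac{x^2}{2y(1-y)}+\frac{\mu_1x^3}2\Big(\frac1{y^2}-\frac1{(1-y)^2}\Big)+\frac{\mu_2x^4}2\Big(\frac1{y^3}+\frac1{(1-y)^3}\Big)+O(x^5).$$
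This is $2x^2+8(\mu_2-\mu_1^2)x^4+O(x^5)$, as required.

(ii) For $1<\alpha<2$, the $\mu_k$ are the moments of $W\sim\mathrm{Beta}(2-\alpha,1+\alpha)$. For $\alpha=2$, take $W=0$. Thus
$$f(z)=\frac{z^2}2\,\mathbb E\frac1{1+zW}.$$
This identity extends to $z>-1$ by analytic continuation and to $z=-1$ by monotone convergence. Substituting it in (6.2) gives
$$G(t,t+x)=1+2\beta x^2\,\mathbb E\frac1{1-Z^2},\qquad Z=2t-1+2x(1-W)\in(-1,1).$$
For $t\ge1/2$ we have $Z\ge0$, and the right side is strictly increasing in $t$. So every minimizer is at most $1/2$. Moreover,
$$\mathbb EZ^2\ge4x^2\operatorname{Var}W=(2-\beta)x^2/9,$$
and Jensen's inequality gives (3.2). ∎

### 6.3 Proof of Proposition 3.3

Here $1<\alpha\le2$. Write $y=t+x$ throughout. Let $t_*\le1/2$ minimize $G(t,t+x)$, and put
$$y_*=t_*+x,\qquad\lambda=\frac x{1-y_*}.$$
Then
$$1+\lambda=\frac{1-t_*}{1-y_*}=\frac{t_*+\lambda}{y_*}.\tag{6.3}$$

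**Step 1: a reverse martingale.** For $0<t\le1$ define
$$m_t(z)=\frac{z\,g_{t+\lambda}(z)}{(t+\lambda)\,g_t(z)},\qquad M_t=\frac{m_t(S_t)}{m_1(S_1)}.$$
Let $\mathcal G_t$ be generated by $(S_u)_{t\le u\le1}$, and let $0<s<t$. Given $\mathcal G_t$ with $S_t=z$, the variable $S_s$ has density $g_s(u)g_{t-s}(z-u)/g_t(z)$. Also,
$$\int_0^z\frac{u\,g_{s+\lambda}(u)}{s+\lambda}\,g_{t-s}(z-u)\,du=\frac{z\,g_{t+\lambda}(z)}{t+\lambda},$$
because both sides have Laplace transform $\sigma r^{\sigma-1}e^{-(t+\lambda)r^\sigma}$. Hence $\mathbb E_0[M_s\mid\mathcal G_t]=M_t$. The process $M$ is positive and right-continuous, and $M_1=1$.

Let $F(t)=S_t/S_1$. On the event $\{\sup_t(F(t)-t)>x\}$, put
$$\tau=\sup\{t:F(t)>t+x\}\in(0,1-x].$$
Since $F$ is nondecreasing and right-continuous, $F(\tau)=\tau+x$. Doob's maximal inequality, applied conditionally on $S_1$, therefore gives
$$\mathbb P_0\Big(\sup_t(F(t)-t)>x\ \Big|\ S_1\Big)\le\sup_{0<t\le1-x}\frac{m_1(S_1)}{m_t(yS_1)}.\tag{6.4}$$
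By (3.1),
$$\frac{m_1(S_1)}{m_t(yS_1)}=\rho(t)\,B(t)\,\exp\big\{-\Lambda[(1+\lambda)^\alpha-1-\kappa(t)]\big\},\tag{6.5}$$
where, with $r(u)=R(\Lambda u^\alpha)$,
$$\rho(t)=\frac{r(1+\lambda)}{r(1)}\cdot\frac{r(ty^{-\sigma})}{r((t+\lambda)y^{-\sigma})},\qquad B(t)=\frac{t^{\alpha/2}}y\Big(\frac{t+\lambda}{1+\lambda}\Big)^{1-\alpha/2},\qquad\kappa(t)=\frac{(t+\lambda)^\alpha-t^\alpha}{y^{\alpha-1}}.$$
We bound the three factors in turn.

**Step 2: $\rho(t)\le1$.** The map $u\mapsto\sqrt\Lambda\,u^{\alpha/2}$ is increasing and concave. By Proposition 3.1, $r$ is nondecreasing and concave, and hence so is $\log r$. The interval $[ty^{-\sigma},(t+\lambda)y^{-\sigma}]$ starts to the left of $1$ and has length at least $\lambda$. So $\log r$ increases over it by at least as much as over $[1,1+\lambda]$.

**Step 3: $(1+\lambda)^\alpha-\kappa(t)\ge q(x)$.** By (6.3),
$$(1+\lambda)^\alpha-\kappa(t_*)=(1+\lambda)^\alpha(1-y_*)+t_*^\alpha y_*^{1-\alpha}=q(x).$$
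It remains to show that $t_*$ maximizes $\kappa$. With $\eta(u)=\alpha u^{\alpha-1}-(\alpha-1)u^\alpha$,
$$\kappa'(t)=\eta\Big(\frac{t+\lambda}y\Big)-\eta\Big(\frac ty\Big),\qquad\frac d{dt}G(t,t+x)=\eta\Big(\frac ty\Big)-\eta\Big(\frac{1-t}{1-y}\Big).$$
By (6.3), these two derivatives sum to zero at $t_*$. Hence $\kappa'(t_*)=0$ if $t_*>0$, and $\kappa'(t_*)\le0$ if $t_*=0$.

Now $\kappa(t)^{1/(\alpha-1)}=N(t)/(t+x)$, where
$$N(t)=\Big(\alpha\int_0^\lambda(t+u)^{\alpha-1}du\Big)^{1/(\alpha-1)}.$$
Since $0<\alpha-1\le1$, the reverse Minkowski inequality shows that $N$ is concave. The concave function $N(t)-(t+x)N(t_*)/y_*$ vanishes at $t_*$, and its derivative there has the sign of $\kappa'(t_*)$. It is therefore nonpositive on $[0,\infty)$, which means that $\kappa(t)\le\kappa(t_*)$.

**Step 4: $B(t)\le(1-x)^{\alpha/2}$.** By (6.3),
$$(1+\lambda)y-(t+\lambda)=\lambda(t-t_*).$$
So for $t_*\le t\le1-x$ we have $B(t)\le(t/y)^{\alpha/2}\le(1-x)^{\alpha/2}$.

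For $0<t\le t_*$, using $\alpha\ge1$ and $x=\lambda(1-y_*)$,
$$(\log B)'(t)\ge\frac1{2t}+\frac1{2(t+\lambda)}-\frac1{t+x}=\frac{\lambda\,[x-t(2y_*-1)]}{2t(t+\lambda)(t+x)}.$$
This is nonnegative, because $t\le1/2$ and $2y_*-1\le2x$. Thus $B(t)\le B(t_*)$ on this range.

Inserting Steps 2–4 in (6.4) and (6.5) completes the proof. ∎

### 6.4 Proof of Theorem 4.1

Write $q=q(x)\ge1$, $I=I_\sigma(x)$ and $\Lambda=cs^{1-\alpha}$. Replacing $s$ by $se^{-I}$ replaces $\Lambda$ by $q\Lambda$. Since $R$ is nondecreasing, (3.1) gives
$$g_1(s)e^{-\Lambda(q-1)}\le\frac{\sqrt\Lambda\,e^{-q\Lambda}R(q\Lambda)}s=q^{-1/2}e^{-I}g_1(se^{-I}).$$
By Proposition 3.3,
$$\mathbb P(\Delta^+>x)\le(1-x)^{\alpha/2}q^{-1/2}\int_0^\infty h(s)\,e^{-I}g_1(se^{-I})\,ds.$$
The integral equals $\mathbb E_0h(e^IS_1)$. ∎

### 6.5 Proof of Theorem 4.2

(i) For the functions in (2.1), $\mathbb E_0h(e^uS_1)$ equals $e^{-au}$ for PDP and $\exp\{-a(e^{\sigma u}-1)\}$ for NGGP. So the bound follows from Theorem 4.1.

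For DP, couple the stick-breaking weights of $\mathrm{PDP}(a,b,H)$ through their quantiles, keep the atoms fixed, and let $b\downarrow0$. By Scheffé's lemma, the weights converge almost surely in $\ell^1$ to those of $\mathrm{DP}(a,H)$. Hence $\Delta^+$ converges almost surely. Jensen's inequality gives $I_b\ge I_0$, and Fatou's lemma gives the bound.

(ii) For DP, $F(t)\sim\mathrm{Beta}(at,a(1-t))$. Stirling's formula gives the lower bound, and (i) gives the upper bound. Now let $P$ be PDP or NGGP, with any index. Fix $0<t<y<1$ and write $G=G(t,y)$.

*Upper bound.* Put
$$V=\Big(\frac ty\Big)^\alpha S_t+\Big(\frac{1-t}{1-y}\Big)^\alpha(S_1-S_t).$$
Under $\mathbb P_0$, the variable $V$ has the law of $G^{1/\sigma}S_1$. On $\{F(t)\ge y\}$ we have $V\le GS_1$. Since $h$ is nonincreasing,
$$\mathbb P(F(t)\ge y)\le\mathbb E_0h(V/G)=\mathbb E_0h\big(G^{1/(\alpha-1)}S_1\big)\le e^{-aJ(y-t)}.$$
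Let $m>1/x$ be an integer. If $\Delta^+>x$, then $F(j/m)>j/m+x-1/m$ for some $1\le j<m$. Therefore
$$\mathbb P(\Delta^+>x)\le m\,e^{-aJ(x-1/m)}.$$
The function $G$ is jointly convex, so $q$ is convex and $J$ is continuous on $(0,1)$. Let $a\to\infty$ and then $m\to\infty$.

*Lower bound.* Let $\varepsilon_a=a^{1-1/\sigma}$, so that $\varepsilon_a^{1-\alpha}=a$. Under $\mathbb P$, the vector $(S_t,S_1-S_t)/\varepsilon_a$ has density
$$p_a(u_1,u_2)=\varepsilon_a^2\,h(\varepsilon_a(u_1+u_2))\,g_t(\varepsilon_au_1)\,g_{1-t}(\varepsilon_au_2).$$
Since $A\ge1$ and $A(0+)=1$, we have $\log R(v)=o(v)$ as $v\to\infty$. By (3.1) and Stirling's formula,
$$-\frac1a\log p_a(\xi y,\xi(1-y))\longrightarrow cG\xi^{1-\alpha}+\begin{cases}\log\xi-\sigma^{-1}\log\sigma-(1-\sigma)/\sigma&\text{for PDP},\\ \xi-1&\text{for NGGP},\end{cases}$$
locally uniformly in $(\xi,y)$.

For PDP take $\xi=\sigma^{1/\sigma}G^{1/(\alpha-1)}$, so that the limit is $(\log G)/(\alpha-1)$. For NGGP take $\xi=\sigma G^{1/\alpha}$, so that the limit is $G^{1/\alpha}-1$. If $y-t>x$, then $\Delta^+>x$ whenever the vector lies in a small neighbourhood of $(\xi y,\xi(1-y))$. Integrating over shrinking neighbourhoods, and then letting $(t,y)\to(t_*,t_*+x)$ for a minimizer $t_*$ of $G(t,t+x)$, gives
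$$\liminf_{a\to\infty}a^{-1}\log\mathbb P(\Delta^+>x)\ge-J(x).\qquad∎$$

### 6.6 Proof of Theorem 4.4

We may assume $x<1$. For real $k\ge1$ put
$$m_k(t)=\mathbb EF(t)^k=\frac{\Gamma(at+k)\,\Gamma(a)}{\Gamma(at)\,\Gamma(a+k)},\qquad K(k,t)=\frac{m_k(t)}{(t+x)^k},$$
with $m_k(0)=0$. For $0<s<t$, the ratio $F(s)/F(t)$ is independent of $(F(u))_{u\ge t}$, by the gamma process construction of $F$. So $F(t)^k/m_k(t)$ is a reverse martingale with mean one. Doob's inequality gives
$$\mathbb P(\Delta^+>x)\le\inf_{k\ge1}\ \max_{0\le t\le1-x}K(k,t).\tag{6.6}$$

The function $\phi(z)=(\Gamma(z+k)/\Gamma(z))^{1/k}$ is concave on $(0,\infty)$ (Elezović et al., 2000). For completeness, let $p(u)=(1-e^{-ku})/(1-e^{-u})$. Then $k\phi'/\phi=\int_0^\infty e^{-zu}p(u)\,du$, and so
$$k^2\frac{\phi''(z)}{\phi(z)}=\int_0^\infty e^{-zu}\int_0^u\big[p(v)p(u-v)-p(0)p(u)\big]\,dv\,du.$$
The bracket is nonpositive because $p$ is log-convex, which follows from $\sinh(ku/2)\ge k\sinh(u/2)$.

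Thus $K^{1/k}$ is a concave function of $t$ divided by a positive affine one, so $K$ is quasi-concave in $t$. It is also continuous, and convex in $k$. By the minimax theorem of Sion (1958), the infimum and the maximum in (6.6) may be exchanged.

Fix $0<t\le1-x$ and put $y=t+x$. Extend $K$ to $k=0$ by $K(0,t)=1$, and note that $K(1,t)<1$. For $s>0$,
$$\inf_{k\ge1}K(k,t)\le\sum_{k\ge0}e^{-sy}\frac{(sy)^k}{k!}K(k,t)=\mathbb E\,e^{s(F(t)-y)}.$$
Marchal and Arbel (2017) proved that $X\sim\mathrm{Beta}(a_1,a_2)$ satisfies
$$\mathbb E\,e^{s(X-\mathbb EX)}\le\exp\Big\{\frac{s^2}{8(a_1+a_2+1)}\Big\}\qquad(s\in\mathbb R).$$
Taking $s=4(a+1)x$ gives $\inf_kK(k,t)\le e^{-2(a+1)x^2}$. The two-sided bound follows from (2.2). ∎

### 6.7 Proof of Theorem 4.6

Put $\gamma=n_a/a$, so that $\gamma=\alpha$ for PDP and $\gamma=\alpha-1$ for NGGP. The inequality $J(x)\ge2\gamma x^2$ is equivalent to
$$q(x)\ge e^{2\beta x^2}\quad\text{for PDP},\qquad q(x)\ge\big(1+2(\alpha-1)x^2\big)^\alpha\quad\text{for NGGP}.\tag{6.7}$$
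Both right sides have the expansion $1+2\beta x^2+2\beta d\,x^4+O(x^6)$, where $d=\beta$ for PDP and $d=(\alpha-1)^2$ for NGGP.

We first check that (i) is equivalent to
$$(2-\beta)/9\ge d.\tag{6.8}$$
For PDP, (6.8) reads $\beta\le1/5$, that is, $b^2-7b+1\ge0$. For $b\in(0,1)$ this means $b\le(7-3\sqrt5)/2$. For NGGP, put $u=\alpha-1$. Then (6.8) reads $(5u-2)(2u+1)\le0$, which means $\sigma\le2/7$.

**(i) implies (ii).** The index is below $1/2$, so (3.2) and (6.8) give
$$q(x)\ge1+\frac{2\beta x^2}{1-dx^2}.$$
For PDP the right side is
$$\frac{1+\beta x^2}{1-\beta x^2}>e^{2\beta x^2}.$$
For NGGP it is at least
$$1+2\beta x^2+2\beta d\,x^4>\big(1+2(\alpha-1)x^2\big)^\alpha,$$
where the strict inequality is Taylor's formula with $1<\alpha<2$. In both cases
$$J(x)\ge2\gamma x^2+\delta(x)\qquad(0<x<1)$$
for a function $\delta$ that is continuous and positive on $(0,1]$. By Theorem 4.2(i),
$$\mathbb P(\Delta^+>x)\le\exp\{-2n_ax^2-x/2-a\delta(x)\}\qquad(0<x<1).\tag{6.9}$$
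The probability is zero for $x\ge1$, so (ii) holds.

**(i) implies (iii).** By (2.3), there is $C_0\ge1$ such that $|1/\mathbb E\sum w_i^2-n_a|\le C_0$ for large $a$. The event in (iii) is $\{\Delta^+>x\}$ with $x^2=\lambda^2\,\mathbb E\sum w_i^2$. By (6.9), it suffices to show that
$$x/2+a\delta(x)\ge2C_0x^2\qquad(0<x<1).$$
For $x\le1/(4C_0)$ the first term is enough. For larger $x$ the second term is enough once $a\min_{[1/(4C_0),1]}\delta\ge2C_0$.

**Each of (ii) and (iii) implies (iv).** Take $C=1$ and $C=e^{2C_0}$, respectively.

**(iv) implies (i).** Fix $x\in(0,1)$ and let $a\to\infty$ in (iv). Theorem 4.2(ii) gives $J(x)\ge2\gamma x^2$, so (6.7) holds for all $x\in(0,1)$. Combining it with Proposition 3.2(i) and letting $x\downarrow0$, we obtain $\frac29\beta(2-\beta)\ge2\beta d$. This is (6.8). ∎
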